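# On Fractional Growth of the Number of Switches in Time-Optimal Control of an Integrator with Undamped Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean motion lower bound on the number $N$ of switches of a time-optimal control on $[0,T]$ is linear in $T$, and is derived with the adjoint vector held fixed. We study what remains true when the adjoint depends on $T$, for controllable single-input systems with simple spectrum $0,\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_q$, $q\ge2$. Under a Diophantine condition satisfied by almost all frequencies, every time-optimal control that spends time at least $\mu\ge1$ at each of its two values has $N\ge c\,\mu^{1-1/q}T^{1/q}$. The exponent $1/q$ is sharp: under the same condition, an explicit family of transfers, in which only the travel distance varies, has $N\sim CT^{1/q}$ with an explicit $C$. For this family and arbitrary distinct frequencies, $N\ge cT^{1/(q+1)}$, and this exponent is also sharp. For two incommensurate oscillators, we express the lower and upper growth exponents of the family through the irrationality exponent of $\omega_2/\omega_1$. We also prove a square-root law for most rest-to-rest transfers of a trolley with three pendulums, where two frequencies satisfy the Diophantine condition and the third is their sum.

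**Index Terms:** Time-optimal control, number of switches, mean motion, Diophantine approximation.

## I. Introduction

The number of switches of a bang-bang control measures both the cost of computing the control and the demand that it places on the actuator. Consider the controllable system
$$\dot x=Ax+bu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in[-1,1].$$
If one state can be steered to another, then there is a unique fastest control. It has the form $u=\operatorname{sign}(m)$, where $m(t)=p^\top e^{-At}b$ for some adjoint vector $p\neq0$ [1, Ch. 10]. Let $T$ be its duration and $N$ its number of switches.

If the spectrum of $A$ is real, then $N\le n-1$ [2]. For a purely imaginary spectrum, lower bounds that are linear in $T$ were obtained in [3], [4], in the first case using Weyl's solution of the mean motion problem [5]. Dalin, Ovseevich, and Margaliot [6] extended this approach to arbitrary spectra. Under non-vanishing and transversality hypotheses, they proved that $\liminf N/T\ge|\Omega|/\pi$, where $\Omega$ is the mean motion of the dominant modes. The density of zeros of a fixed trigonometric sum with independent frequencies goes back to Kac [7].

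The bound in [6] fixes $p$ and lets $T\to\infty$. In a transfer between prescribed states, however, $p$ changes as the target recedes. This matters in a case admitted by [6], where a real mode and several oscillatory modes are dominant together. The basic example is a velocity-controlled trolley carrying $q$ pendulums. For $q=1$,
$$m(t)=1-\eta-\cos(\omega t-\phi)$$
is periodic, so $N=\omega T/\pi+O(1)$ no matter how small $\eta>0$ is. Rest-to-rest transfers with one pendulum were solved by Chernous'ko [8]; see also Stein and Singh [9], who describe the birth and collapse of switches in crane maneuvers. For $q\ge2$ and small $\eta$, the switching function is negative only when the phases nearly align. The count then depends on the arithmetic of the frequencies.

This note determines how far the linear bound extends to this setting. The contributions are as follows.

1. Under a Diophantine condition, we prove a lower bound of order $T^{1/q}$, uniform in the adjoint, for controls that spend at least a fixed time at each value (Theorem 1). An explicit family, the *recovery transfers*, attains this order (Theorem 2). Thus the linear bound cannot be made uniform over such controls, even for rationally independent algebraic frequencies.
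2. For the recovery transfers and arbitrary distinct frequencies, the best possible exponent in the lower bound is $1/(q+1)$ (Theorem 3).
3. For the recovery transfers with $q=2$ and $\omega_2/\omega_1$ irrational, we find the lower and upper limits of $\log N/\log T$ (Theorem 4). They agree if and only if the irrationality exponent of $\omega_2/\omega_1$ is at most $3$.

Section II collects preliminary facts, and Section III proves the main results. Section IV treats rest-to-rest transfers, and Section V concludes. The Appendix proves a standard equidistribution estimate in the form that we need.

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. The torus is $\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$, its Haar probability measure is $\operatorname{vol}$, and $B(s)=[-s,s]^q$. The volume of the unit ball in $\mathbb R^d$ is $V_d$. The positive constants $c,C$ may change from line to line. They depend on fixed data such as the frequencies, but never on the horizon, the travel distance, or the adjoint. We write $f\asymp g$ if $cg\le f\le Cg$.

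## II. Preliminaries

### A. The system and its switching function

Fix $q\ge2$ and a vector $\omega$ of distinct positive frequencies $\omega_1,\dots,\omega_q$. Every controllable single-input system with simple spectrum $0,\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_q$ is linearly equivalent to
$$\dot y=u,\qquad \dot z_k=\mathrm i\omega_kz_k+u,\qquad k=1,\dots,q, \tag{1}$$
with $y\in\mathbb R$ and $z_k\in\mathbb C$. For a trolley at position $y$ with loads satisfying $\ddot\xi_k=\omega_k^2(y-\xi_k)$, take $z_k=y-\xi_k+\mathrm i\dot\xi_k/\omega_k$.

Consider a time-optimal control with $N\ge1$. After positive scaling, its switching function is $m(t)=F(\omega t)$, where
$$F(\theta)=\sum_{k=1}^qa_k\bigl(1-\cos(\theta_k-\phi_k)\bigr)-\eta,\qquad a_k\ge0,\quad\sum_ka_k=1,\quad 0<\eta<2. \tag{2}$$
Put
$$G=\{\theta\in\mathbb T^q:F(\theta)<0\},\qquad E=\{t\in[0,T]:m(t)<0\}.$$
A *pulse* is a maximal interval of positive length on which $u=-1$ almost everywhere. Let $P$ be the number of pulses. We use five elementary facts.

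**(F1)** $P\le N\le 2P\le N+2$, and $N\le C(1+T)$. The last bound holds because the functions $m$ lie in a compact, translation-invariant family of nonzero entire functions.

**(F2)** For every interval $I$,
$$\int_Im\,dt=(1-\eta)|I|+O(1),\qquad\int_I|m|\,dt\ge\frac{|I|}{4q}-C.$$
The second estimate follows from $|m|\le2$ and $\int_Im^2dt\ge\frac12|I|\sum_ka_k^2-C$.

**(F3)** For every interval $I$ and phase $\varphi$,
$$\int_I\bigl(1-\cos(\omega_kt-\varphi)\bigr)dt\ge|I|-\frac{2}{\omega_k}\Bigl|\sin\frac{\omega_k|I|}2\Bigr|\ge c\min\{|I|,|I|^3\}.$$

**(F4)** If $m(t)\le-s^2$ with $s>0$, then $m<0$ on an interval of length $cs$ with endpoint $t$, since $|\ddot m|\le C$. Hence the pulse containing $t$ has length at least $cs$, unless it is the first or the last pulse.

**(F5)** Let $s_k=\min\{1,\sqrt{\eta/(qa_k)}\}$, with $s_k=1$ if $a_k=0$. Then $G$ contains the box with center $\phi$ and half-sides $s_k$. It is contained in the concentric box with half-sides $\min\{\pi,Cs_k\}$.

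### B. Occupation times

For $B\subseteq\mathbb T^q$ and $S>0$, let
$$\tau_S(B)=|\{t\in[0,S]:\omega t\in B\}|.$$
Thus $|E|=\tau_T(G)$. The next estimate is a standard application of Selberg's extremal functions [10], [11]; see the Appendix.

**Lemma 1.** For every $\gamma\in(0,1)$ there is $R=R(q,\gamma)$ with the following property. Let $B$ be a box with any center and half-sides $\sigma_k\in(0,\pi]$, and let
$$\mathcal R=\{\ell\in\mathbb Z^q:\ |\ell_k|\le R/\sigma_k\text{ for all }k,\ \ |\ell^\top\omega|\le R/S\}.$$
Then $\tau_S(B)\le2S\operatorname{vol}(B)\,\#\mathcal R$. If $\mathcal R=\{0\}$, then $|\tau_S(B)-S\operatorname{vol}(B)|\le\gamma S\operatorname{vol}(B)$.

Some of our results use a quantitative non-resonance condition. It is imposed only where stated.

**Assumption 1.** $|\ell|^q\,|\ell^\top\omega|\to\infty$ as $|\ell|\to\infty$, $\ell\in\mathbb Z^q$.

Assumption 1 follows from a bound $|\ell^\top\omega|\ge c|\ell|^{-(q-1/2)}$ for all $\ell\ne0$. Such a bound holds for almost every $\omega$, by the Borel–Cantelli lemma. It also holds for every rationally independent vector of algebraic numbers, by Schmidt's theorem [12, Ch. VI].

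Under Assumption 1, for each fixed $c>0$,
$$\tau_T(B)=(1+o(1))\,T\operatorname{vol}(B)\quad\text{uniformly over boxes with half-sides at least }cT^{-1/q}. \tag{3}$$
Indeed, a nonzero $\ell\in\mathcal R$ satisfies $|\ell|^q|\ell^\top\omega|\le C$, so it belongs to a fixed finite set. Also $\ell^\top\omega\ne0$, since otherwise the multiples of $\ell$ would violate Assumption 1. Hence $\mathcal R=\{0\}$ for large $T$.

The following variant of the pigeonhole bound for Bohr sets [13, Sec. 4.4] needs no arithmetic condition.

**Lemma 2.** For $0<s\le1$ and $\beta\in\mathbb R^q$,
$$\tau_T\bigl(\{v:|v|\le s,\ |\beta^\top v|\le s^2\}\bigr)\ge \frac{c\,Ts^{q+1}}{s+|\beta|}.$$

*Proof.* Divide $[-\pi,\pi)^q$ into cubes of diameter at most $s$. Divide each cube into slabs on which $\beta^\top v$ varies by at most $s^2$. This can be done with $J\le Cs^{-q}(1+|\beta|/s)$ cells.

By the Cauchy–Schwarz inequality, the pairs $(t,t')\in[0,T]^2$ for which $\omega t$ and $\omega t'$ lie in the same cell have area at least $T^2/J$. For such a pair, $\omega|t-t'|$ lies in the set in the lemma. The area is therefore at most $2T$ times the occupation time of that set. ∎

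## III. Main Results

We first define the recovery transfers and reduce their switching count to a single length scale.

### A. The recovery transfers

Under $u=1$, the oscillators have the equilibrium $z_k=\mathrm i/\omega_k$, which describes cruising without sway. Fix $\kappa>0$. The *recovery transfer of length $L$* is the time-optimal transfer of (1) with
$$y(0)=0,\quad z_k(0)=\frac{\mathrm i}{\omega_k}+2\kappa,\qquad\qquad y(T)=L,\quad z_k(T)=\frac{\mathrm i}{\omega_k}. \tag{4}$$
Initially all the loads lag by the same distance, as they do after an impulse enters through the input channel. They must be back in steady cruise on arrival. Throughout, $L$ is large.

The $z$-subsystem can be steered between any two states with $|u|\le1$ [1, Sec. 3.6]. Doing so and then cruising shows that (4) is feasible, with $T\le L+C$. Since $u=1-2\cdot\mathbf 1_E$, the boundary conditions become
$$T=L+2|E|,\qquad \int_Ee^{-\mathrm i\omega_kt}dt=\kappa\quad(k=1,\dots,q).$$
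Thus $\kappa<|E|\le C$, $T=L+O(1)$, and $N\ge1$. Define $r>0$ by $r^2=|E|-\kappa$. Then
$$\int_E\sin(\omega_kt)\,dt=0,\qquad\int_E\bigl(1-\cos(\omega_kt)\bigr)dt=r^2\qquad(k=1,\dots,q). \tag{5}$$

Let $\theta(t)$ be the representative of $\omega t$ in $[-\pi,\pi)^q$. Put $\beta=\nabla F(0)$ and $|v|_a^2=\sum_ka_kv_k^2$. Note that $|\beta|\le1$ and $|v|_a\le|v|$.

**Proposition 1.** For arbitrary distinct frequencies, the recovery transfers have the following properties.

(a) $\int_E|\theta(t)|^2dt\le Cr^2$, and $N\ge c/r$.

(b) There is a constant $c_1>0$ such that
$$F(v)\le-c_1r^2+\beta^\top v+\tfrac12|v|_a^2\qquad\text{for all }v\in\mathbb R^q. \tag{6}$$
In particular, $\eta\ge c_1r^2$, and $s_k\ge cr$ for all $k$.

(c) $Tr^{q+1}\le C(r+|\beta|)$. In particular, $r\le CT^{-1/(q+1)}$.

*Proof.* The first bound in (a) follows from (5). Let $I_1,\dots,I_P$ be the pulses. Their lengths are bounded, so (5), (F3), and Hölder's inequality give
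$$r^2\ge c\sum_j|I_j|^3\ge c\kappa^3/P^2.$$
This proves (a).

By (F2),
$$(1-\eta)T+O(1)=\int_0^T|m|\,dt-2\int_E|m|\,dt\ge\frac T{4q}-C,$$
so $1-\eta\ge1/(5q)$ for large $L$. By (5),
$$0>\int_Em\,dt=(1-\eta)r^2+\kappa F(0).$$
Hence $-\eta\le F(0)\le-c_1r^2$, and Taylor's formula gives (b).

Finally, take $s=cr$, with $c$ so small that $s\le1$ and $\frac32s^2<c_1r^2$. By (6), the set in Lemma 2 lies in $G$. Its occupation time is thus at most $|E|\le C$, which gives (c). ∎

Reversing the inequality $N\ge c/r$ requires more work, because (5) alone does not exclude a large number of very short pulses. The next result excludes them by producing longer pulses at midpoints and at differences of switching times. The midpoint step uses the parity argument familiar from the geometry of numbers.

**Proposition 2.** If $\eta\le\frac12\min_ka_k$, then the recovery transfer satisfies $N\le C/r$.

*Proof.* On $G$ we have $\cos(\theta_k-\phi_k)>1/2$. Since $0\in G$, we may take $|\phi_k|<\pi/3$. On the cube $\phi+B(\pi/3)$, the Hessian of $F$ is at least $\frac12\operatorname{diag}(a)$. Thus $G$ lifts to a convex set $G_0\subset B(2\pi/3)$.

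Each pulse has a label $h\in\mathbb Z^q$ such that $\omega t-2\pi h\in G_0$ in its interior. By convexity, different pulses have different labels. For each pulse, choose an endpoint $t_h$ with $m(t_h)=0$, and put $v_h=\omega t_h-2\pi h$.

Some residue class modulo $2\mathbb Z^q$ contains a set $H$ of $M\ge2^{-q}P$ labels. It suffices to show that $Mr\le C$, and we may assume that $M\ge8$. Define
$$d=\max_{h,h'\in H}|v_h-v_{h'}|_a,\qquad D=\max_{h\in H}|v_h|_a.$$

*Step 1: midpoints.* We claim that
$$Md\le C,\qquad\text{and}\qquad MdD\le Cr\ \text{ if }d<r. \tag{7}$$
Assume that $d>0$, as otherwise the claim is trivial. One of two points realizing the diameter, say $v_{h_0}$, is at distance at least $d/2$ from at least $M/2$ of the points $v_h$. For each of them, strong convexity gives
$$m\Bigl(\frac{t_h+t_{h_0}}2\Bigr)=F\Bigl(\frac{v_h+v_{h_0}}2\Bigr)\le-\frac1{16}|v_h-v_{h_0}|_a^2\le-\frac{d^2}{64}.$$
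These times lie in pulses with the distinct labels $(h+h_0)/2$. By (F4), at least $M/2-2\ge M/4$ of those pulses have length at least $cd$. Since $|E|\le C$, we get $Md\le C$.

Now let $d<r$. If $D\le4r$, the second claim follows from the first. Suppose that $D>4r$. Every midpoint has $|\cdot|_a$-norm at least $D-d$. Hence each of the pulses just found contains an interval of length $cd$ on which $|\theta(t)|_a\ge D-2d\ge D/2$. Proposition 1(a) gives $MdD^2\le Cr^2$, and (7) follows.

*Step 2: differences.* If $d\ge r$, then (7) finishes the proof, so let $d<r$. For $h,h'\in H$ we have $F(v_h)=F(v_{h'})$. The mean value theorem and the bound $|\partial_kF(v)-\beta_k|\le a_k|v_k|$ give
$$|\beta^\top(v_h-v_{h'})|\le Dd.$$
We can therefore divide $H$ into at most $C(1+Dd/r^2)$ groups such that, within each group,
$$|v_h-v_{h'}|_a^2\le c_1r^2/2,\qquad|\beta^\top(v_h-v_{h'})|\le c_1r^2/4.$$
The constant does not depend on $a$, because all Euclidean norms on $\mathbb R^q$ have the same covering numbers.

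Fix a group, and let $t_{h'}$ be its earliest time. For every $h$ in the group, $t_h-t_{h'}\in[0,T]$, and (6) gives
$$m(t_h-t_{h'})=F(v_h-v_{h'})\le-c_1r^2/2.$$
Since $v_h-v_{h'}\in B(2\pi/3)$, this time lies in the pulse with label $h-h'$. These pulses are distinct, and all but two have length at least $cr$. Hence the group has at most $C/r$ elements.

Combining this with (7) yields
$$Mr\le C\Bigl(1+\frac{Dd}{r^2}\Bigr)\le C\Bigl(1+\frac1{Mr}\Bigr),$$
so $Mr\le C$. ∎

The last auxiliary result describes two opposite arithmetic effects. A near resonance confines most of $E$ to an initial interval, and this can force $r$ to be large. A near period forces $r$ to be small.

**Proposition 3.** The recovery transfers have the following properties.

(a) $\tau_T(B(Cr))\ge\kappa/2$. If $\ell\in\mathbb Z^q$ and $0<\delta:=\ell^\top\omega\le1/T$, then also
$$\tau_S(B(Cr))\ge\kappa/2\qquad\text{for }S=C|\ell|^2r^2/\delta.$$

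(b) If $1\le t_0\le T/4$ and $\rho=|\theta(t_0)|\,T/t_0$, then
$$r^2\le C\bigl((t_0/T)^2+|\beta|\rho+\rho^2\bigr).$$

*Proof.* The first claim follows from Proposition 1(a) and Markov's inequality.

For $t\in[0,T]$ we have $\ell^\top\theta(t)\equiv\delta t\pmod{2\pi}$ and $0\le\delta t\le1$. Either the two numbers are equal or $|\ell^\top\theta(t)|>5$. In both cases,
$$\delta t\le\ell^\top\theta(t)+|\ell|^2|\theta(t)|^2.$$
Integrate over $E$, using $|\theta_k-\sin\theta_k|\le\theta_k^2$, (5), and Proposition 1(a). This gives $\delta\int_Et\,dt\le C|\ell|^2r^2$. Applying Markov's inequality to both $t$ and $|\theta(t)|^2$ proves (a).

In (b), we may assume that $|\beta|\rho+\rho^2/2\le c_1r^2/2$, since otherwise the bound is immediate. Then (6) gives $m(jt_0)\le-c_1r^2/2$ for all integers $1\le j\le T/t_0-1$. By (F4), $|E|\ge crT/t_0$, so $r\le Ct_0/T$. ∎

### B. Typical frequencies

The first theorem applies to transfers between arbitrary states.

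**Theorem 1.** Suppose that Assumption 1 holds, and fix $\mu_0>0$. There is $c>0$ such that every time-optimal control of (1) that spends time at least $\mu\ge\mu_0$ at each of the values $\pm1$ satisfies
$$N\ge c\,\mu^{1-1/q}\,T^{1/q}.$$

The bound is linear in $T$ when each value is used for a fixed fraction of the horizon. For fixed $\mu$, it has order $T^{1/q}$.

*Proof.* Since $N\ge1$ and $\mu\le T$, we may assume that $T$ is large. Replacing $m$ by $-m$ preserves the form (2) and replaces $\eta$ by $2-\eta$, so we may also assume that $\eta\le1$. By (F2), every pulse $I$ then satisfies
$$\frac{|I|}{4q}-C\le-\int_Im\,dt\le C.$$
Thus the pulses have bounded length.

Put $s=(\mu/T)^{1/q}<1$. We must show that $P\ge c\mu/s$. This is clear if no pulse is longer than $s$.

Otherwise, integrating $m\le0$ over an interval of length $s$ and using (F3) gives $\eta\ge cs^2$. By (F5), $G$ contains a cube $B$ of half-side $cs$. By (3), $\tau_T(B)\ge cTs^q=c\mu$. An interval of bounded length contributes at most $Cs$ to $\tau_T(B)$, as is seen from the first coordinate. Hence $P\ge c\mu/s$. ∎

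The recovery transfers satisfy the hypothesis with $\mu=\kappa$, and they show that the exponent of $T$ is sharp.

**Theorem 2.** Under Assumption 1, the recovery transfers satisfy
$$\lim_{L\to\infty}\frac N{T^{1/q}}=\frac{|\omega|}\pi\,V_{q-1}\Bigl(\frac\kappa{V_q}\Bigr)^{1-1/q}.$$

Setting $q=1$ in this formula gives the familiar rate $\omega/\pi$. For $q=2$, it gives $N\sim2\pi^{-3/2}|\omega|\sqrt{\kappa T}$.

There is no conflict with [6]. The proof shows that $\eta\asymp T^{-2/q}$. Thus the adjoint approaches the boundary at which the constant mode balances the sum of the oscillatory amplitudes.

*Proof.* Put $s=T^{-1/q}$. By (3), the rescaled occupation measures $X\mapsto\tau_T(sX)$ converge vaguely on $\mathbb R^q$ to $(2\pi)^{-q}$ times Lebesgue measure.

In particular, $\tau_T(B(\varepsilon s))<\kappa/2$ for a small fixed $\varepsilon$ and large $L$. Proposition 3(a) then gives $r\ge cs$, so $s_k\ge cs$ for all $k$. On the other hand, (3) and (F5) give $T\prod_ks_k\le C$. Consequently,
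$$s_k\asymp s,\qquad\eta/a_k\asymp s^2,\qquad r\asymp s.$$
Since $0\in G$, we may also take $|\phi|\le Cs$.

By (2), every sequence $L\to\infty$ now has a subsequence along which $G/s$ converges to a nondegenerate ellipsoid $K$, with axes parallel to the coordinate axes. Pass to the limit in $|E|=\kappa+r^2$, and in the two identities (5) divided by $s$ and $s^2$, respectively. We obtain
$$|K|=(2\pi)^q\kappa,\qquad\int_Kv_k\,dv=0\ \text{ for all }k,\qquad\int_Kv_1^2\,dv=\dots=\int_Kv_q^2\,dv.$$
Hence $K$ is the ball centered at the origin with radius $\varrho_*=2\pi(\kappa/V_q)^{1/q}$. The limit does not depend on the subsequence.

For fixed $\varrho>0$, let $P(\varrho)$ be the number of passages of the orbit $\omega t$, $0\le t\le T$, through the ball of radius $\varrho s$ about the origin. Circumscribe about this ball a cylinder with axis parallel to $\omega$. With at most two exceptions, the passages correspond to complete crossings of the cylinder, each lasting $2\varrho s/|\omega|$. The occupation time of the cylinder tends to $2V_{q-1}\varrho^q/(2\pi)^q$. Therefore
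$$sP(\varrho)\longrightarrow|\omega|\,V_{q-1}\varrho^{q-1}/(2\pi)^q.$$

For large $L$, the set $G$ is convex. Thus $P(\varrho_1)\le P\le P(\varrho_2)$ eventually, whenever $\varrho_1<\varrho_*<\varrho_2$. Since $N=2P+O(1)$, the result follows. ∎

### C. Arbitrary frequencies

Rational independence alone does not suffice for Theorems 1 and 2. The next result gives the bound that survives for the recovery transfers.

**Theorem 3.** For all distinct positive frequencies, the recovery transfers satisfy
$$N\ge c\,T^{1/(q+1)}$$
for large $L$. There is a dense $G_\delta$ set of rationally independent vectors $\omega\in(0,\infty)^q$ for which, for every $\kappa>0$,
$$\liminf_{L\to\infty}\frac{\log N}{\log T}=\frac1{q+1},\qquad\limsup_{L\to\infty}\frac{\log N}{\log T}=1.$$

*Proof.* The lower bound follows from parts (a) and (c) of Proposition 1.

*Choice of frequencies.* For $j\ge2$, let $U_j$ be the set of $\omega\in(0,\infty)^q$ for which there are $L>j$ and $\ell\in\mathbb Z^q$ such that
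$$\min_k|\ell_k|>j,\qquad|\ell|<\log L,\qquad\frac1{3L}<\ell^\top\omega<\frac1{2L}, \tag{8}$$
$$|h^\top\omega|>\frac{|h|^{3/2-q}}{\log L}\qquad\text{for all }h\in\mathbb Z^q\setminus\mathbb Z\ell\text{ with }|h|\le L^{1/q}. \tag{9}$$
This set is open.

To see that it is dense, fix a nonempty open subset of $(0,\infty)^q$. The normals of the hyperplanes through the origin that meet it include an open cone. Hence it meets $\ell^\perp$ for some primitive $\ell$ with $\min_k|\ell_k|>j$.

Almost every $\omega'\in\ell^\perp$ satisfies $|h^\top\omega'|\ge c|h|^{3/2-q}$ for some $c>0$ and all $h\in\mathbb Z^q\setminus\mathbb Z\ell$. Indeed, after a unimodular change of coordinates this follows from the Borel–Cantelli lemma in $q-1$ variables, since $q-3/2>q-2$. Take such an $\omega'$ in the open set, and put
$$\omega=\omega'+\frac{2\ell}{5L|\ell|^2}.$$
For $|h|\le L^{1/q}$, this changes $h^\top\omega'$ by at most $|h|/L\le|h|^{3/2-q}L^{-1/(2q)}$. Thus (8) and (9) hold for large $L$, and $U_j$ is dense.

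Let $U_j'$ be the set of $\omega$ for which there are $L>j$ and $1<t_0<\log L$ with $|\theta(t_0)|<L^{-3}$. It is open. It is dense because it contains every positive vector proportional to an integer vector.

The rationally independent vectors in $\bigcap_j(U_j\cap U_j')$ form a dense $G_\delta$ set. Fix one of them.

*The lower limit.* Take $L$ and $\ell$ from the definition of $U_j$, and let $j\to\infty$. Fix $\sigma$ with
$$\frac1{q+1}<\sigma<\frac1{q+1/2},$$
and put $s=T^{-\sigma}$. By (9), every integer vector $h\notin\mathbb Z\ell$ with $|h|\le C/s$ satisfies
$$Ts^2\,|h^\top\omega|\ge c\,Ts^{q+1/2}/\log T\longrightarrow\infty.$$
Hence, for horizons $S\ge Ts^2$ and boxes with half-sides at least $cs$, the set $\mathcal R$ of Lemma 1 (with $\gamma=1/2$) eventually lies in $\mathbb Z\ell$. In particular, $\#\mathcal R\le C/s$.

Suppose that $r\le s$. Proposition 3(a) and (8) give $\tau_S(B(Cs))\ge\kappa/2$ for $S=CTs^2\log^2T$. However, Lemma 1 bounds this time by $CTs^{q+1}\log^2T$, which tends to zero. Thus $r>s$ for large $j$.

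Next suppose that $\eta>a_k/2$ for some $k$. By (F5) and Proposition 1(b), $G$ contains a box with half-side $c$ in direction $k$ and half-sides $cs$ in the other directions. Since $|\ell_k|>j$, this box has $\mathcal R=\{0\}$ for the horizon $T$ and large $j$. Then $|E|\ge cTs^{q-1}\to\infty$, which is impossible.

Proposition 2 therefore applies, and $N\le C/r\le CT^\sigma$. Letting $\sigma\downarrow1/(q+1)$ gives the lower limit.

*The upper limit.* Take $L$ and $t_0$ from the definition of $U_j'$. In Proposition 3(b) we have $\rho\le CT^{-2}$, so $r\le C(\log T)/T$. Hence $cT/\log T\le N\le CT$ along this sequence. ∎

### D. Two oscillators

The *irrationality exponent* $\nu\in[2,\infty]$ of an irrational number $\alpha$ is the supremum of those $\nu'$ for which $|\alpha-j/Q|<Q^{-\nu'}$ holds for infinitely many fractions $j/Q$.

**Theorem 4.** Let $q=2$, and let $\omega_2/\omega_1$ be irrational with irrationality exponent $\nu$. Put $\bar\nu=\max\{\nu,3\}$. Then the recovery transfers satisfy
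$$\liminf_{L\to\infty}\frac{\log N}{\log T}=\frac{\bar\nu}{3(\bar\nu-1)},\qquad\limsup_{L\to\infty}\frac{\log N}{\log T}=\frac{\bar\nu}{\bar\nu+3}.$$
For $\nu=\infty$, these values are $1/3$ and $1$.

*Proof.* Rescaling time and the state, we may assume that $\omega=(1,\alpha)$.

*Step 1: $N\asymp1/r$.* By Propositions 1 and 2, it remains to show that $N\le C/r$ when $\eta>a_k/2$ for some $k$. In that case $G$ contains a rectangle with half-side $c$ in direction $k$ and half-side $cr$ in the other direction.

Irrational rotations are minimal, so the orbit crosses the middle half of the axis of this rectangle in direction $k$ during every time interval of some fixed length. Each crossing contributes at least $cr$ to $|E|$. Hence $Tr\le C$, and $N\le CT\le C/r$ by (F1).

*Step 2: continued fractions.* Let $Q<Q'$ be consecutive denominators of convergents of $\alpha$. Recall [12, Ch. I] that
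$$\frac1{2Q'}<\operatorname{dist}(Q\alpha,\mathbb Z)<\frac1{Q'},\qquad \limsup_{Q\to\infty}\frac{\log Q'}{\log Q}=\nu-1.$$
Any $Q$ consecutive terms of the sequence $j\alpha \bmod 1$ lie, one for one, within $1/Q$ of $Q$ equally spaced points. Thus an arc of length $l$ contains $lQ+O(1)$ of them.

Apply this at the times when the first coordinate of the orbit equals that of the center of a square $B$ of half-side $s\le1$. We obtain
$$\tau_S(B)\le Cs(1+sQ)(1+S/Q)\qquad\text{for all }S>0, \tag{10}$$
$$\tau_S(B)\ge cSs^2\qquad\text{if }s\ge C/Q\text{ and }S\ge20Q. \tag{11}$$
By (6), $G$ contains the disc with center $-\beta$ and radius $|\beta|$. Since $|E|\le C$, (11) implies
$$|\beta|\le C\max\{1/Q,\,T^{-1/2}\}\qquad\text{whenever }20Q\le T. \tag{12}$$

*Step 3: bounds for all large $L$.* Take the largest $Q$ with $20Q\le T$. Then $T<20Q'$, so (12) gives $|\beta|\le T^{-1/(\bar\nu-1)+o(1)}$. Proposition 1(c) gives $r\le C\max\{T^{-1/2},(|\beta|/T)^{1/3}\}$. Therefore
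$$N\ge T^{\bar\nu/(3\bar\nu-3)-o(1)}. \tag{13}$$

For the upper bound, choose instead $Q<T\le Q'$. Proposition 3(a) and (10), with $S=T$, give $1\le C(rT/Q+r^2T)$. Thus
$$1/r\le C\max\{T/Q,\sqrt T\}.$$
In particular, $N\le C\sqrt T$ if $T\le Q^2$.

Now suppose that $Q^2<T\le Q'$. There is $\ell\in\mathbb Z^2$ with $|\ell|\le CQ$ and $1/(2Q')<\ell^\top\omega<1/Q'$. If $r\le1/Q$, then Proposition 3(a) and (10), with $S=CQ^2Q'r^2$, give
$$1\le C(r+QQ'r^3).$$
Since $r\to0$, it follows that $1/r\le C(QQ')^{1/3}$. This also holds if $r>1/Q$, because $Q'>Q^2$. Hence
$$N\le C\min\{T/Q,\ (QQ')^{1/3}\}\qquad\text{if }Q^2<T\le Q'. \tag{14}$$
For finite $\nu$, use $QQ'\le Q^{\nu+o(1)}$ and eliminate $Q$ to get $N\le T^{\nu/(\nu+3)+o(1)}$. For $\nu=\infty$, use $N\le CT$. In all cases,
$$N\le T^{\bar\nu/(\bar\nu+3)+o(1)}. \tag{15}$$
If $\nu\le3$, then (13) and (15) prove the theorem.

*Step 4: attainment for $\nu>3$.* Choose a sequence of denominators with $\log Q'/\log Q\to\nu-1>2$.

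For $L=Q'/2$, (14) applies. It gives $N\le C(QQ')^{1/3}=T^{\nu/(3\nu-3)+o(1)}$, which matches (13).

For $L=Q(QQ')^{1/3}$, we have $T\ge Q^2$, so (12) gives $|\beta|\le C/Q$. Apply Proposition 3(b) with $t_0=2\pi Q$, for which $\rho\le CT/(QQ')$. This yields
$$r^2\le C\Bigl(\frac{Q^2}{T^2}+\frac T{Q^2Q'}+\frac{T^2}{(QQ')^2}\Bigr)\le C(QQ')^{-2/3}.$$
Thus $N\ge c(QQ')^{1/3}=T^{\nu/(\nu+3)+o(1)}$, which matches (15). ∎

## IV. An Application

The initial state in (4) is special, as it excites all the modes equally. We now show that fractional growth also occurs in ordinary rest-to-rest motion, for most travel distances.

Consider a trolley with three pendulums whose frequencies satisfy $\omega_3=\omega_1+\omega_2$. It must move in minimal time from $(y,z)=(0,0)$ to $(y,z)=(L,0)$.

**Proposition 4.** Suppose that the pair $(\omega_1,\omega_2)$ satisfies Assumption 1 with $q=2$. For every $\varepsilon>0$ there are $c,C>0$ such that
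$$c\sqrt T\le N\le C\sqrt T$$
for all $L>0$ outside a set of upper density at most $\varepsilon$.

This applies, for example, to the frequencies $1,\sqrt2,1+\sqrt2$.

*Proof.* Accelerating to cruise, cruising, and stopping gives $T\le L+C$. Hence $T=L+2|E|$ with $|E|\le C$. Shift the time interval to $[-T/2,T/2]$. The terminal conditions become
$$\int_Ee^{-\mathrm i\omega_kt}dt=w_k:=\frac{\sin(\omega_kT/2)}{\omega_k},\qquad k=1,2,3.$$
They are invariant under time reversal, so the unique optimal control is even. Replacing $m(t)$ by $m(t)+m(-t)$, we may write $m(t)=F_L(\omega_1t,\omega_2t)$, where
$$F_L(\theta)=f_0+\sum_{k=1}^3f_k\cos\theta_k,\qquad\theta_3:=\theta_1+\theta_2,\qquad|f|=1.$$

Let $-\lambda(T)\le0$ be the smallest eigenvalue of
$$W=\begin{bmatrix}0&w_1&w_3\\w_1&0&w_2\\w_3&w_2&0\end{bmatrix}.$$
The matrix $|E|I+W$ is the Gram matrix of $1,e^{\mathrm i\omega_1t},e^{\mathrm i\omega_3t}$ in $L^2(E)$, so $|E|\ge\lambda$. The matrix $\lambda I+W$ is singular and positive semidefinite, so it is the Gram matrix of three planar vectors of length $\sqrt\lambda$. Hence $w_k=\lambda\cos\theta_k^*$ for some $\theta^*\in\mathbb T^2$, and
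$$\int_Em\,dt=f_0(|E|-\lambda)+\lambda F_L(\theta^*). \tag{16}$$

Given any sequence $L\to\infty$, pass to a subsequence along which $f$, $|E|$, $\lambda$, and $\theta^*$ converge. The limit $F_\infty$ of $F_L$ is nonnegative, since otherwise (3) would give $|E|\to\infty$. Thus the limit of $f_0$ is positive, and the left side of (16) tends to zero. Both terms on the right have nonnegative limits, so both tend to zero. In particular,
$$L=T-2\lambda(T)+o(1)\qquad\text{as }L\to\infty. \tag{17}$$

Let $X_\gamma$ be the set of $T$ for which two of $|w_1|,|w_2|,|w_3|$ differ by less than $\gamma$. Each $w_j^2-w_k^2$, $j\ne k$, is a nonzero trigonometric polynomial in $(\omega_1T,\omega_2T)$. By equidistribution, the upper density of $X_\gamma$ tends to zero with $\gamma$.

Cover $X_\gamma$ by the intervals of a grid of mesh $\gamma$ that meet it. These intervals lie in $X_{2\gamma}$, because each $w_k$ is $\frac12$-Lipschitz. Since $\lambda$ is Lipschitz, (17) shows that each sufficiently distant interval corresponds to a set of values of $L$ of diameter at most $C\gamma$. We can therefore fix $\gamma$ so that $\{L:T\in X_\gamma\}$ has upper density at most $\varepsilon$.

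It remains to prove that $N\asymp\sqrt T$ along every convergent subsequence as above with $T\notin X_\gamma$. From now on, $\lambda$, $\theta^*$, and $f$ denote the limits. We have $\lambda>0$, so $F_\infty(\theta^*)=0$. No two of the unit vectors $1,e^{\mathrm i\theta_1^*},e^{\mathrm i\theta_3^*}$ are parallel, since otherwise two of the $|w_k|$ would have the same limit. Thus $\sin\theta_k^*\ne0$ for all $k$.

As $\theta^*$ is a minimum of $F_\infty$,
$$f_1\sin\theta_1^*=f_2\sin\theta_2^*=-f_3\sin\theta_3^*.$$
Together with $F_\infty(\theta^*)=0$, this determines $F_\infty$ up to a scalar. It must be a positive multiple of
$$\bigl|g_0+g_1e^{\mathrm i\theta_1}+g_2e^{\mathrm i\theta_3}\bigr|^2,$$
where the nonzero real numbers $g_j$ give the linear relation among the three unit vectors. A triangle is determined up to reflection by its side lengths, so this function vanishes only at $\pm\theta^*$. Its Hessian there is positive definite, because $e^{\mathrm i\theta_1^*}$ and $e^{\mathrm i\theta_3^*}$ are not parallel.

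For large $L$, the set $\{F_L<0\}$ therefore consists of two convex pieces, which are mirror images of each other. Each lies between concentric discs of radii $cs$ and $Cs$, where $s=(-\min F_L)^{1/2}$. Since $|E|\asymp1$, (3) gives $s\asymp T^{-1/2}$.

Each pulse lasts at most $Cs$, so $P\ge c/s$. Conversely, all but two pulses lie in distinct passages, of duration at least $cs$, through the concentric discs of radius $2Cs$. These discs have bounded occupation time by (3), so $P\le C/s$. ∎

## V. Discussion

When a constant mode and several oscillatory modes are dominant together, the adjoint of a long transfer may approach the boundary at which switching ceases. The number of switches can then be unbounded and sublinear. For system (1) under Assumption 1, $T^{1/q}$ is the sharp order of a lower bound that holds for all controls spending a fixed positive time at each value. Without that assumption, the recovery transfers can have a lower exponent as small as $1/(q+1)$, but no smaller.

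Two questions remain open. The first is to extend Theorem 4 to $q\ge3$, where several near resonances may act on the same time scale. The second is to find the best exponent in a version of Theorem 1 that holds for all frequencies and all endpoints. Theorem 3 shows that it is at most $1/(q+1)$.

## Appendix: proof of Lemma 1

Write $\hat g(\xi)=\int g(v)e^{-\mathrm i\xi^\top v}dv$. Selberg's construction [10] gives the following. For every bounded interval $J$ and every $R>0$, there are continuous functions $g^-\le\mathbf 1_J\le g^+$ with $g^\pm(v)=O(v^{-2})$, with $\hat g^\pm$ supported in $[-R,R]$, and with $\int(g^+-g^-)=4\pi/R$.

Choose such functions $g_j^\pm$ for the $q+1$ sides of $Y=[-1,1]^q\times[0,1]$, and put
$$\psi^+=\prod_jg_j^+,\qquad\psi^-=\psi^+-\sum_j(g_j^+-g_j^-)\prod_{l\ne j}g_l^+.$$
Then $\psi^-\le\mathbf 1_Y\le\psi^+$. For sufficiently large $R$, we also have $\int(\psi^+-\psi^-)\le2^q\gamma$.

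Let $\varphi$ be the center of $B$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$. Then $I^-\le\tau_S(B)\le I^+$, where
$$I^\pm=\int_{\mathbb R}\sum_{h\in\mathbb Z^q}\psi^\pm\bigl(\Sigma^{-1}(\omega t-\varphi-2\pi h),\,t/S\bigr)\,dt.$$
Poisson summation gives
$$I^\pm=2^{-q}S\operatorname{vol}(B)\sum_{\ell\in\mathbb Z^q}e^{-\mathrm i\ell^\top\varphi}\,\hat\psi^\pm\bigl(\Sigma\ell,\,-S\ell^\top\omega\bigr).$$
Only $\ell\in\mathcal R$ contribute. Both claims now follow from $|\hat\psi^+|\le\hat\psi^+(0)\le2^{q+1}$ and $|\hat\psi^\pm(0)-2^q|\le2^q\gamma$. ∎

## References

[1] E. D. Sontag, *Mathematical Control Theory: Deterministic Finite Dimensional Systems*, 2nd ed. Springer, 1998.

[2] M. Athans and P. L. Falb, *Optimal Control: An Introduction to the Theory and Its Applications*. McGraw-Hill, 1966.

[3] O. Dalin, A. Ovseevich, and M. Margaliot, "An application of the mean motion problem to time-optimal control," *IEEE Control Systems Letters*, vol. 10, pp. 307–312, 2026.

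[4] O. Dalin and A. Ovseevich, "On the number of switching points in time-optimal controls of a linear system," *Proc. Steklov Inst. Math.*, vol. 332, pp. 75–80, 2026.

[5] H. Weyl, "Mean motion," *Amer. J. Math.*, vol. 60, pp. 889–896, 1938.

[6] O. Dalin, A. Ovseevich, and M. Margaliot, "On the asymptotic switching density in time-optimal control of linear systems," arXiv:2609.07431, 2026.

[7] M. Kac, "On the distribution of values of trigonometric sums with linearly independent frequencies," *Amer. J. Math.*, vol. 65, pp. 609–615, 1943.

[8] F. L. Chernous'ko, "Optimum translation of a pendulum," *J. Appl. Math. Mech.*, vol. 39, 1975.

[9] A. Stein and T. Singh, "Minimum time control of a gantry crane system with rate constraints," *Mechanical Systems and Signal Processing*, vol. 190, 2023.

[10] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, pp. 183–216, 1985.

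[11] J. T. Barton, H. L. Montgomery, and J. D. Vaaler, "Note on a Diophantine inequality in several variables," *Proc. Amer. Math. Soc.*, vol. 129, pp. 337–345, 2001.

[12] W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics, vol. 785. Springer, 1980.

[13] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.
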